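# Tight Bounds for Rounding Submodular Relaxations under Many Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gao, Lin, Sun and Zhang showed that, under one knapsack constraint, a point of the extended multilinear extension can be rounded with no loss in value and an overflow of one item. They asked for a rounding under $d$ knapsacks. Suppose that each item uses at most an $\varepsilon$ fraction of each budget, and let $\rho=\sqrt{\varepsilon\ln(2+d/\ln(1/\varepsilon))}$. For small $\varepsilon$, a large constant $C$, and $C\ln(1/\varepsilon)\le d\le\exp(\varepsilon^{-1/15})$, we prove that the best relative overflow of a lossless rounding is $\Theta(\rho)$. So is the best relative loss of a feasible rounding.

The lower bound holds for monotone functions and for algorithms of unlimited power. It implies that Spencer's $O(\sqrt n)$ discrepancy bound cannot in general be attained while preserving a submodular objective. The upper bound is achieved by a form of pipage rounding. For every fixed $d\ge4$, we also show that a lossless rounding that keeps the loads accurate in both directions has optimal error $\varepsilon^{1/2+1/(d-1)}$, up to a logarithmic factor.

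## 1 Introduction

A set function $f:2^{\mathcal N}\to\mathbb R$ is submodular if, for all $S,T\subseteq\mathcal N$,
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T).$$
A standard way to maximize such a function under constraints is to optimize its multilinear extension $\bar F$ and then round the fractional solution. Under a matroid constraint, pipage rounding [1, 5] and swap rounding [6] lose nothing.

Under $d$ knapsack constraints, one first removes large items by enumeration. Each remaining item then uses at most an $\varepsilon$ fraction of each budget, and these items are rounded randomly [11, 6]. For $d\ge2$, Chernoff bounds give a relative loss of $O(\sqrt{\varepsilon\log d})$. This is the source of the width condition of Chekuri, Vondrák and Zenklusen [6]. For a linear objective, rounding a basic solution loses at most $d\varepsilon$, which is far less when $d$ is moderate.

Buchbinder and Feldman [4] made the relaxation approach deterministic for matroids by introducing the *extended multilinear extension* (EME) $F$. Chen, Gao, Lin, Sun and Zhang [7] used it to obtain deterministic ratios approaching $0.385$ for a matroid and $1/e$ for a knapsack. The matroid ratio was later raised to $0.401$ [9]. The optimal ratio has now been characterized, and approached deterministically, for a matroid and for any fixed number of knapsacks [8]. That work handles knapsacks by a reduction to partition matroids, so it does not determine how well a fractional knapsack solution can be rounded.

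The rounding theorem of [7] is much stronger than what randomized rounding provides. It turns a feasible EME vector $\mathbf y$ into a set $S$ with $f(S)\ge F(\mathbf y)$, and it changes the load by at most one item. The conclusion of [7] calls for a multi-dimensional version. This leads to the following question:

*How much overflow does a lossless rounding need under $d$ knapsack constraints, and how much value must a feasible rounding lose?*

**Our Contribution.** An instance has weights $w_i:\mathcal N\to\mathbb R_{\ge0}$ and budgets $B_i>0$ for $i\in[d]$. It is *$\varepsilon$-small* if $w_i(u)\le\varepsilon B_i$ for all $i$ and $u$. Throughout,
$$\rho=\sqrt{\varepsilon\,\ln\Bigl(2+\frac{d}{\ln(1/\varepsilon)}\Bigr)}.$$
Our main result is a lower bound. It concerns the existence of a good set, so it applies to every rounding algorithm.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $C\ln(1/\varepsilon)\le d\le\exp(\varepsilon^{-1/15})$. There are an $\varepsilon$-small instance with $d$ knapsacks, a non-negative monotone submodular function $f$, and a feasible vector $\mathbf y$ supported on singletons with $F(\mathbf y)>0$, such that for every set $S$,*
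$$w_i(S)\le(1+c\rho)B_i\ \text{ for all } i\quad\Longrightarrow\quad f(S)\le(1-c\rho)F(\mathbf y).$$

Thus $O(\log(1/\varepsilon))$ knapsacks already force a loss of $\Omega(\sqrt\varepsilon)$, while linear objectives lose only $O(\varepsilon\log(1/\varepsilon))$. For $d\ge\ln^2(1/\varepsilon)$ in this range, the Chernoff estimate is optimal. For smaller $d$ it can be improved, and the next theorem matches Theorem 1 throughout its range.

**Theorem 2.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Consider an $\varepsilon$-small instance with $\varepsilon\le\varepsilon_0$ and $d\le\exp(\varepsilon^{-1/15})$.*

1. *Let $f$ be submodular and let $\mathbf y$ be feasible, with $\kappa$ fractional coordinates. A deterministic algorithm with $O((1+\kappa n)2^{d\kappa})$ value queries returns a set $S$ with*
$$f(S)\ge F(\mathbf y)\qquad\text{and}\qquad|w_i(S)-w_i\cdot\mathrm{Mar}(\mathbf y)|\le C\rho B_i\ \text{ for all } i.$$
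*If $f\ge0$, it can instead return a feasible set of value at least $(1-C\rho)F(\mathbf y)$.*
2. *Let $x\in[0,1]^{\mathcal N}$ be feasible. A randomized polynomial-time algorithm with no value queries returns a set $S$ with marginals $x$ that always satisfies $|w_i(S)-w_i\cdot x|\le C\rho B_i$ for all $i$. Moreover, $\mathbb E f(S)\ge\bar F(x)$ for every submodular $f$.*

In the EME framework $\kappa$ is a constant. For fixed $d$, part 1 is therefore a rounding of the kind requested in [7], with $O(n)$ queries.

The last property in part 2 is called *submodular dominance* by Qiu and Singla [12]. Negatively associated distributions have it [10]. Spencer [13] proved that any $n$ subsets of an $n$-element set have a coloring of discrepancy $O(\sqrt n)$. Our construction shows that the two guarantees are incompatible.

**Corollary 3.** *For all large $n$ there are sets $T_1,\dots,T_n\subseteq[n]$ such that every random set $S$ with marginals $1/2$ and submodular dominance satisfies*
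$$\mathbb E\max_i\bigl|\,|S\cap T_i|-|T_i|/2\,\bigr|=\Omega(\sqrt{n\log n}).$$
*In particular, this holds for every negatively associated $S$ with marginals $1/2$.*

Finally, we consider a constant number of knapsacks. The rounding of [7] preserves the load up to one item in both directions. This property survives up to a logarithmic factor for three knapsacks and fails polynomially for four.

**Theorem 4.** *Fix $d$. Let $\delta_d(\varepsilon)$ be the least $\delta$ such that, for every $\varepsilon$-small instance, non-negative submodular $f$ and feasible $\mathbf y$, some set $S$ has $f(S)\ge F(\mathbf y)$ and $|w_i(S)-w_i\cdot\mathrm{Mar}(\mathbf y)|\le\delta B_i$ for all $i$. As $\varepsilon\to0$, we have $\delta_d(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ for $d\le3$. For $d\ge4$,*
$$\Omega_d\bigl(\varepsilon^{\frac12+\frac1{d-1}}\bigr)\le\delta_d(\varepsilon)\le O_d\bigl(\varepsilon^{\frac12+\frac1{d-1}}\log^{\frac1{d-1}}(1/\varepsilon)\bigr).$$

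**Table 1.** Relative loss of a feasible rounding on $\varepsilon$-small instances. Our bounds assume $d\le\exp(\varepsilon^{-1/15})$.

| Knapsacks | Objective | Loss | Reference |
|---|---|---|---|
| $d\ge1$ | linear | at most $d\varepsilon$ | basic solutions |
| $d=1$ | submodular | $O(\varepsilon)$ | [7] |
| $d\ge2$ | monotone submodular | $O(\sqrt{\varepsilon\log d})$ | [6] |
| $d\ge1$ | submodular | $O(\rho)$ | **Theorem 2** |
| $d\ge C\ln(1/\varepsilon)$ | monotone submodular | $\Omega(\rho)$ | **Theorem 1** |

Our hard instance has $n=\Theta(1/\varepsilon)$ elements and random constraints. For $d\ge n^{1+\Omega(1)}$, the classical $\Omega(\sqrt{n\log(d/n)})$ discrepancy of random set systems is already an obstruction of the same order. The new range is that of smaller $d$. There, well-balanced sets exist, and the objective has to rule out all of them.

We use an objective that rewards large deviations. It is not submodular, but at each point only a few pairs of elements violate submodularity substantially, and we cancel these violations one pair at a time. The small violations that remain are absorbed by a strictly submodular term, a device also used by Vondrák [15].

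Our algorithms apply pipage steps [1, 14] to elements with similar weight vectors, an idea used by Kulik, Shachnai and Tamir [11, Lemma 3.1]. For Theorem 2 we measure similarity with a barrier potential that contains a variance term. Potentials of this kind come from algorithmic discrepancy [2, 3]. The difference here is that a step may change only two coordinates, in opposite directions, and the objective chooses its sign.

**Organization.** Section 2 fixes notation and reduces rounding to the choice of pipage moves. Section 3 proves Theorem 1 and Corollary 3. Section 4 proves Theorem 2, and Section 5 proves Theorem 4. Section 6 concludes.

## 2 Preliminary

Let $n=|\mathcal N|$. We access $f$ through a value oracle and count operations on real numbers at unit cost. We write $|\cdot|$ for the Euclidean norm and $w_i\cdot x=\sum_uw_i(u)x_u$.

**Multilinear Extension.** For $x\in[0,1]^{\mathcal N}$, let $R(x)$ contain each $u$ independently with probability $x_u$, and let $\bar F(x)=\mathbb Ef(R(x))$. The point $x$ is *feasible* if $w_i\cdot x\le B_i$ for all $i$.

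For submodular $f$ we have $\partial_{uu}\bar F=0$ and $\partial_{uv}\bar F\le0$. Hence $\bar F$ is convex along $\alpha e_u-\alpha'e_v$ for $\alpha,\alpha'\ge0$, and concave along non-negative directions. In particular, if $f\ge0$ then
$$\bar F(\lambda x)\ge\lambda\bar F(x)\qquad\text{for }\lambda\in[0,1].\tag{1}$$

**Extended Multilinear Extension.** For $\mathbf y\in[0,1]^{2^{\mathcal N}}$, select each set $S$ independently with probability $y_S$, and let $R(\mathbf y)$ be the union of the selected sets. Following [4], put $F(\mathbf y)=\mathbb Ef(R(\mathbf y))$ and $\mathrm{Mar}_u(\mathbf y)=\Pr[u\in R(\mathbf y)]$. We call $\mathbf y$ feasible if $\mathrm{Mar}(\mathbf y)$ is feasible. If $\mathbf y$ is supported on singletons, then $F(\mathbf y)=\bar F(\mathrm{Mar}(\mathbf y))$.

**Lemma 5.** *Let $f$ be submodular and let $\mathbf y$ have $\kappa$ fractional coordinates. With $O(\kappa n2^{d\kappa})$ queries, one can deterministically find $x\in[0,1]^{\mathcal N}$ with at most $d\kappa$ fractional coordinates such that $\bar F(x)\ge F(\mathbf y)$ and $w_i\cdot x=w_i\cdot\mathrm{Mar}(\mathbf y)$ for all $i$.*

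*Proof.* Let $S_1,\dots,S_\kappa$ be the sets with fractional values $y_1,\dots,y_\kappa$. Let $R_j$ be $S_j$ with probability $y_j$ and empty otherwise, independently. Start with $x$ equal to the indicator of the union of the sets with $y_S=1$. For $j=1,\dots,\kappa$, we eliminate $R_j$ from the random set $R(x)\cup R_j\cup\dots\cup R_\kappa$.

Put $Q=R(x)\cup R_{j+1}\cup\dots\cup R_\kappa$ and $g(T)=\mathbb Ef(Q\cup T)$. Order $S_j$ arbitrarily, and let $c_u$ be the marginal value of $u$ under $g$ with respect to its predecessors. By submodularity, $g(T)\ge g(\emptyset)+c(T)$ for all $T\subseteq S_j$, with equality for $T=S_j$. Let $t$ be an optimal vertex of
$$\max\Bigl\{c\cdot t:\ t\in[0,1]^{S_j},\ \ \sum_{u\in S_j}w_i(u)\Pr[u\notin Q]\,(t_u-y_j)=0\ \text{ for all } i\Bigr\}.$$
It has at most $d$ fractional coordinates. Since $y_j\mathbf 1$ satisfies the constraints,
$$\mathbb Eg(R(t))\ge g(\emptyset)+y_jc(S_j)=\mathbb Eg(R_j).$$
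So replacing $R_j$ by $R(t)$ does not decrease the expected value, and it preserves the expected loads. We absorb $R(t)$ into $R(x)$ by setting $x_u\leftarrow1-(1-x_u)(1-t_u)$ for $u\in S_j$. The step evaluates $g$ at most $n+1$ times, and $Q$ has at most $2^{d\kappa}$ outcomes. ∎

**Pipage Strategies.** A *move* at $z\in[0,1]^{\mathcal N}$ is a direction $e_u$, or a direction $\alpha e_u-\alpha'e_v$ with $u\ne v$ and $\alpha,\alpha'>0$, that is supported on fractional coordinates of $z$. The line through $z$ in this direction meets the cube in a segment, and $z$ is replaced by one of its endpoints. This makes at least one more coordinate integral.

A *strategy* starts at $x$ and chooses moves, without access to $f$, until it reaches a set $S$. It has *error $\delta$* if $|w_i(S)-w_i\cdot x|\le\delta B_i$ for all $i$, whichever endpoints are taken.

**Lemma 6.** *Suppose that a strategy from $x$ has error $\delta$, and that $x$ has $m$ fractional coordinates. Each of the following can be obtained with error $\delta$:*

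- *a random set $S$ with marginals $x$ and $\mathbb Ef(S)\ge\bar F(x)$ for all submodular $f$, using no queries;*
- *for a given submodular $f$, a set $S$ with $f(S)\ge\bar F(x)$, deterministically and using $2^m$ queries.*

*Proof.* The function $\bar F$ is convex on each segment. For the first claim, choose a random endpoint with mean $z$. For the second, choose the endpoint with the larger value of $\bar F$. All points visited lie on one $m$-dimensional face, on which $\bar F$ is determined by $2^m$ values of $f$. ∎

Elements whose weights are all zero can be rounded first by moves $e_u$. Our strategies therefore assume that there are none.

## 3 The Lower Bound

In this section we prove the following statement, from which Theorem 1 and Corollary 3 follow.

**Proposition 7.** *There are absolute constants $c,C>0$ such that, for $n\ge3$ and $C\ln n\le d\le\exp(n^{1/15})$, the following holds. There are sets $T_1,\dots,T_d\subseteq[n]$ of size at least $n/4$, and a submodular function $f$ with $f(\emptyset)=0$ and all marginal values in $[0,1]$, such that every $S\subseteq[n]$ satisfies*
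$$f(S)\le\bar F(\tfrac12\mathbf 1)-c\sqrt{n\ln(d/\ln n)}+\Delta(S).$$
*Here $\Delta(S)=\max\bigl\{0,\ \max_i\bigl(|S\cap T_i|-|T_i|/2\bigr)\bigr\}$.*

We use the parameters
$$r=d-1,\qquad L=\tfrac12\ln\frac r{\ln n},\qquad k=\lceil e^L\ln n\rceil,\qquad s=\sqrt{nL},\qquad\beta=16\sqrt{\frac Ln}=\frac{16L}s.$$
By choosing $C$ large, we may assume that $L$ exceeds any given absolute constant. Note that $L^{15}\le n$ and $e^L/2\le r/k\le e^L$. All constants hidden by $O(\cdot)$ in this section are absolute.

Identify a set $S$ with its sign vector $\xi^S\in\{-1,1\}^n$, where $\xi^S_u=1$ if and only if $u\in S$. Let $\sigma(t)=1/(1+e^{-t})$. For a matrix $(a_{iu})\in\{-1,1\}^{r\times n}$ and a point $\xi\in\mathbb R^n$, define
$$Z_i(\xi)=\sum_ua_{iu}\xi_u,\qquad X(\xi)=\sum_u\xi_u,\qquad g(\xi)=\ln\Bigl(1+\frac1k\sum_{i=1}^r\sigma\bigl(\beta Z_i(\xi)-L\bigr)\Bigr).$$
The sum inside $g$ is a smoothed count of the rows with a large deviation. Since $\sigma(t)\le\min\{1,e^t\}$,
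$$0\le g\le L+1,\qquad\text{and}\qquad g(\xi)\le1+\beta T\ \text{ if } T\ge0\text{ and } Z_i(\xi)\le T\text{ for all } i.\tag{2}$$

### 3.1 The Constraint Matrix

Let $\mathcal W=\{p\in\mathbb R^r:\|p\|_\infty\le1/k,\ \|p\|_1\le1\}$, and add an auxiliary column $a_{i0}=1$. Call $u\in[n]$ *exceptional for $p$* if
$$\Bigl|\sum_ip_ia_{iu}a_{iv}\Bigr|>\frac1L\tag{3}$$
for some $v\in\{0,\dots,n\}\setminus\{u\}$.

**Lemma 8.** *There is a matrix with the following properties.*

1. *Every row has at least $n/4$ entries equal to $1$.*
2. *At least $90\%$ of the vectors $\xi\in\{-1,1\}^n$ satisfy $g(\xi)\ge L/3$.*
3. *Every $p\in\mathcal W$ has $O(L^3)$ exceptional elements.*

*Proof.* Choose the entries independently and uniformly.

*Property 1.* By Hoeffding's inequality, it fails with probability at most $re^{-n/8}\le0.1$.

*Property 2.* Fix $\xi\in\{-1,1\}^n$. The $Z_i$ are then independent sums of $n$ random signs. Put $\lambda=\beta/32$, so that $\lambda\le1$ and $\lambda^2n=L/4$. We have $\mathbb Ee^{\lambda Z_i}=\cosh^n\lambda\ge e^{L/16}$ and $\mathbb Ee^{2\lambda Z_i}\le e^{L/2}$. The Paley–Zygmund inequality gives
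$$\Pr[\beta Z_i\ge L]\ge\Pr\bigl[e^{\lambda Z_i}\ge\tfrac12e^{L/16}\bigr]\ge\tfrac14e^{-L/2}.$$
So the number of rows with $\beta Z_i\ge L$ is binomial with mean $\mu\ge ke^{L/2}/8$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $0.99$. In that case
$$g(\xi)\ge\ln\frac{\mu}{4k}\ge\frac L2-\ln32\ge\frac L3.$$
By Markov's inequality, property 2 fails with probability at most $0.1$.

*Property 3.* Let $m=\lceil12L^3\rceil$, and suppose that some $p\in\mathcal W$ has more than $2m$ exceptional elements. The pairs that satisfy (3) form a graph on $\{0,\dots,n\}$ with more than $2m$ non-isolated vertices. This graph contains a forest $E$ with $m$ edges. For suitable signs $\zeta_{uv}$,
$$\sum_ip_i\sum_{uv\in E}\zeta_{uv}a_{iu}a_{iv}>\frac mL.\tag{4}$$
The left side is linear in $p$. Its maximum over $\mathcal W$ is attained at a vector with exactly $k$ nonzero entries, each equal to $\pm1/k$, so we may assume that $p$ has this form.

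There are at most $(2er/k)^k\le e^{2kL}$ such vectors, and at most $n^{3m}$ signed forests. Fix one of each. Since $E$ is a forest, the $mk$ products $a_{iu}a_{iv}$ that appear in (4) are independent uniform signs. Hence (4) has probability at most $\exp(-mk/(2L^2))$.

Since $k\ge12L^2\ln n$ and $m\ge12L^3$, we have $mk/(2L^2)\ge3m\ln n+3kL$. By the union bound, property 3 fails with probability at most $e^{-kL}\le0.1$. ∎

We fix such a matrix from now on.

### 3.2 Cancelling the Large Mixed Derivatives

A mixed derivative of $g$ may have order $\beta^2=\Theta(L/n)$, whereas Section 3.3 needs $O(1/n)$. We first show that few of them are large at any one point. Put $\tau=2\beta^2/L=512/n$.

**Lemma 9.** *For $1\le j\le4$, every partial derivative of $g$ of order $j$ is $O(\beta^j)$. At every point, only $O(L^6)$ pairs $u\ne v$ have $|\partial_{uv}g|>\tau$.*

*Proof.* Write $g=\ln(N/k)$ with $N=k+\sum_i\sigma(\beta Z_i-L)$. Since $\sigma'=\sigma(1-\sigma)$, every derivative of $\sigma$ is a polynomial in $\sigma$ with no constant term. So the derivatives of $N$ of order $j$ are $O(\beta^jN)$, which gives the first claim.

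Let $p_i=\sigma'(\beta Z_i-L)/N$ and $p'_i=\sigma''(\beta Z_i-L)/N$. Both vectors lie in $\mathcal W$, because $|\sigma'|,|\sigma''|\le\sigma\le1$. We have
$$\partial_{uv}g=\beta^2\Bigl[\sum_ip'_ia_{iu}a_{iv}-\Bigl(\sum_ip_ia_{iu}\Bigr)\Bigl(\sum_ip_ia_{iv}\Bigr)\Bigr].$$
If $u$ is exceptional for neither $p$ nor $p'$, both terms in the bracket have absolute value at most $1/L$. The same holds with $v$ in place of $u$. Thus $|\partial_{uv}g|>\tau$ forces both $u$ and $v$ into a set of size $O(L^3)$. ∎

The large pairs vary from point to point. We cancel each one with a term that is active only where it is needed. Fix a smooth function $\eta:\mathbb R\to[0,1]$ with $\eta=1$ on $[-1,1]$ and $\eta=0$ outside $(-2,2)$. Let $\phi(t)=t(1-\eta(t))$, and define
$$c_{uv}(\xi)=\tau\,\phi\Bigl(\frac{\partial_{uv}g(\xi)}\tau\Bigr),\qquad\tilde g(\xi)=g(\xi)-\sum_{u<v}\xi_u\xi_v\,c_{uv}(\xi).$$

**Lemma 10.** *On $[-1,1]^n$ we have $|\tilde g-g|\le1$, $|\partial_u\tilde g|=O(\beta)$, and $|\partial_{uv}\tilde g|=O(1/n)$ for all $u\ne v$.*

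*Proof.* The function $\phi$ and its derivatives vanish on $[-1,1]$. By Lemma 9, at any given point only $O(L^6)$ of the functions $c_{uv}$ have a nonzero value or a nonzero derivative.

We have $|\phi(t)|\le|t|$, and $\phi'$ and $\phi''$ are bounded. Hence $c_{uv}=O(\beta^2)$, and its first derivatives are $O(\beta^3)$. Its second derivatives are
$$O(\beta^4+\beta^6/\tau)=O(L\beta^4)=O(\beta^3).$$
Since $L^{15}\le n$, we obtain $|\tilde g-g|=O(L^6\beta^2)\le1$ and $|\partial_u\tilde g|=O(\beta+L^6\beta^2)=O(\beta)$.

Now apply $\partial_{uv}$ to the sum in $\tilde g$. The only resulting term in which no correction function is differentiated is $c_{uv}$ itself. Therefore
$$\partial_{uv}\tilde g=(\partial_{uv}g-c_{uv})+O(L^6\beta^3).$$
The first term equals $\partial_{uv}g\cdot\eta(\partial_{uv}g/\tau)$, so its absolute value is at most $2\tau$. The second is $O(L^{15/2}n^{-3/2})=O(1/n)$. ∎

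### 3.3 The Objective Function

Let $\omega(t)=\sqrt{1+t^2}-1$. This function is convex, with $|\omega'|\le1$ and $0\le\omega(t)\le t^2/2$. Also $\omega''\ge5^{-3/2}$ on $[-2,2]$. Define
$$h(\xi)=\eta(X/s)\,\tilde g(\xi)+KL\bigl(2X/s-\omega(X/s)\bigr).$$

**Lemma 11.** *There is an absolute constant $K\ge8$ such that, on $[-1,1]^n$, we have $0\le\partial_uh\le4KL/s$ for all $u$, and $\partial_{uv}h\le0$ for all $u\ne v$.*

*Proof.* Evaluate $\eta$, $\omega$ and their derivatives at $X/s$. By (2) and Lemma 10, $|\tilde g|\le L+2$. So
$$\partial_uh=\eta\,\partial_u\tilde g+\frac{\eta'\tilde g}s+\frac{KL}s(2-\omega')=O\Bigl(\frac Ls\Bigr)+\frac{KL}s(2-\omega').$$
This proves the first claim for large $K$. Next,
$$\partial_{uv}h=\eta\,\partial_{uv}\tilde g+\frac{\eta'}s(\partial_u\tilde g+\partial_v\tilde g)+\frac{\eta''\tilde g}{s^2}-\frac Kn\omega''.$$
The first three terms are $O(1/n)$, because $\beta/s=16/n$ and $L/s^2=1/n$. They vanish unless $|X|<2s$. When $|X|<2s$, the last term is at most $-5^{-3/2}K/n$. This proves the second claim for large $K$. ∎

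### 3.4 Proof of the Main Result

*Proof of Proposition 7.* Let $T_i=\{u:a_{iu}=1\}$ for $i\le r$, and let $T_d=[n]$. Define
$$f(S)=\frac s{8KL}\bigl(h(\xi^S)-h(-\mathbf 1)\bigr).$$
Integrate the bounds of Lemma 11 over the edges and two-dimensional faces of the cube. This shows that $f$ is submodular, with marginal values in $[0,1]$.

Let $\xi$ be a uniform sign vector. Then $\mathbb EX=0$ and $\mathbb E(X/s)^2=1/L$, so $\Pr[|X|>s]\le1/L$. By Lemmas 8 and 10, for large $L$,
$$\mathbb Eh(\xi)\ge\Bigl(0.9-\frac1L\Bigr)\frac L3-1-\frac K2\ge\frac L4.$$

Now fix $S$ and write $\Delta=\Delta(S)$. At $\xi^S$ we have
$$|S|-\frac n2=\frac X2,\qquad|S\cap T_i|-\frac{|T_i|}2=\frac{X+Z_i}4\quad(i\le r).$$
Hence $X\le2\Delta$ and $Z_i\le4\Delta-X$, where $4\Delta-X\ge0$. By (2) and Lemma 10, and because $K\ge8$,
$$h(\xi^S)\le2+\beta(4\Delta-X)+\frac{2KLX}s=2+\frac Ls\bigl(64\Delta+(2K-16)X\bigr)\le2+\frac{8KL}s\Delta.$$
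For $L\ge16$ this gives $h(\xi^S)-\mathbb Eh(\xi)\le-L/8+8KL\Delta/s$. Equivalently,
$$f(S)\le\bar F(\tfrac12\mathbf 1)-\frac s{64K}+\Delta.$$
Finally, $s=\Theta(\sqrt{n\ln(d/\ln n)})$. ∎

*Proof of Theorem 1.* Apply Proposition 7 with $n=\lceil8/\varepsilon\rceil$. Let $w_i$ be the indicator of $T_i$, and let $B_i=|T_i|/2\in[n/8,n/2]$. This instance is $\varepsilon$-small. The vector $\mathbf y$ with value $1/2$ on each singleton is feasible, and $F(\mathbf y)=\bar F(\frac12\mathbf 1)\le n$.

Write the term $c\sqrt{n\ln(d/\ln n)}$ of Proposition 7 as $\gamma n$, so that $\gamma=\Theta(\rho)$. If $w_i(S)\le(1+\gamma)B_i$ for all $i$, then $\Delta(S)\le\gamma n/2$. Therefore
$$f(S)\le F(\mathbf y)-\gamma n/2\le(1-\gamma/2)F(\mathbf y).$$
Taking $S=\emptyset$ shows that $F(\mathbf y)>0$. ∎

*Proof of Corollary 3.* Take $d=n$ in Proposition 7 and take expectations over $S$. Since $\mathbb Ef(S)\ge\bar F(\frac12\mathbf 1)$, we obtain $\mathbb E\Delta(S)\ge c\sqrt{n\ln(n/\ln n)}$. ∎

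## 4 The Rounding Algorithm

In this section we give a strategy with error $O(\rho)$ from any feasible point $x$. Among polynomially many elements in $1/\varepsilon$, some two nearly agree on the $\Theta(\log(1/\varepsilon))$ constraints that are closest to violation. A move on this pair protects all of those constraints at once. This is why $\rho$ contains $d/\ln(1/\varepsilon)$ in place of $d$.

### 4.1 The Potential Function

The notation here is independent of Section 3. Put
$$b=\frac1\varepsilon,\quad k=\frac{\ln b}{30},\quad L=\ln\Bigl(2+\frac d{\ln b}\Bigr),\quad\beta=\sqrt{\frac Lb},\quad T=40L+\ln\Bigl(1+\frac{4d}k\Bigr).$$
Then $T=O(L)$ and $L\le2b^{1/15}$. For small $\varepsilon_0$ we therefore have
$$k\ge1,\qquad40\beta(1+3k)\le1,\qquad T/\beta\le b.\tag{5}$$

Let $a_1,\dots,a_{2d}\in[-1,1]^{\mathcal N}$ be the vectors $\pm w_i/(\varepsilon B_i)$. For $q<0$ let $\psi(q)=1/(e^{-q}-1)$, so that $\psi'=\psi(1+\psi)$. Define
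$$q_j(z)=\beta\,a_j\cdot(z-x)+40\beta^2\sum_ua_{ju}^2z_u(1-z_u)-T,\qquad\Phi(z)=\sum_{j=1}^{2d}\psi(q_j(z)).$$
A point $z$ is *safe* if $q_j(z)<0$ for all $j$ and $\Phi(z)\le k$. A safe point satisfies
$$|a_j\cdot(z-x)|\le T/\beta\qquad\text{and}\qquad\sum_u|a_{ju}|z_u\le2b\qquad\text{for all } j.\tag{6}$$
Feasibility of $x$ gives $q_j(x)\le40\beta^2b-T=-\ln(1+4d/k)$. Hence $\Phi(x)\le k/2$.

**Lemma 12.** *Let $q<0$, and write $\psi=\psi(q)$ and $\psi'=\psi'(q)$. If $|\delta|(1+\psi)\le1/4$, then $q+\delta<0$ and*
$$\psi(q+\delta)\le\psi+\psi'\bigl(\delta+(1+3\psi)\delta^2\bigr).$$

*Proof.* Let $E=e^\delta-1$. Then $E\le\delta+\delta^2$ and $|E|\le\frac54|\delta|$, so $\psi|E|\le\frac5{16}$. Since $1-e^{q+\delta}=(1-\psi E)/(1+\psi)>0$, we have $q+\delta<0$. Moreover,
$$\psi(q+\delta)-\psi=\frac{\psi'E}{1-\psi E}=\psi'\Bigl(E+\frac{\psi E^2}{1-\psi E}\Bigr)\le\psi'\bigl(\delta+\delta^2+3\psi\delta^2\bigr).\qquad∎$$

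### 4.2 Choosing a Pair

**Lemma 13.** *Let $z$ be safe, with $m>\sqrt b$ fractional coordinates. One can find in polynomial time a move such that each of its two endpoints $z'$ has $q_j(z')<0$ for all $j$ and*
$$\Phi(z')\le\Phi(z)+72k^2e^{3k}\sqrt L\,m^{-3/2}.$$

*Proof.* Write $\psi_j=\psi(q_j(z))$ and $\psi'_j=\psi'(q_j(z))$. Then $\sum_j\psi'_j\le k+k^2\le2k^2$. For each fractional element $u$, define
$$\gamma_u=\Bigl(\sum_j\psi'_ja_{ju}^2\Bigr)^{1/2},\qquad p_u=\frac1{\gamma_u}\Bigl(\sqrt{\psi'_j}\,a_{ju}\Bigr)_{j},\qquad\tau_u=\frac{\partial_u\Phi(z)}{\gamma_u}.$$
Each $p_u$ is a unit vector. By (5), $|\partial_u\Phi(z)|\le2\beta\sum_j\psi'_j|a_{ju}|$. The Cauchy–Schwarz inequality then gives $|\tau_u|\le3\beta k$.

We claim that some fractional elements $u\ne v$ satisfy
$$\max\{z_u\gamma_u,z_v\gamma_v\}\le3k\sqrt{\frac bm},\qquad\sum_j(1+3\psi_j)(p_{uj}-p_{vj})^2\le32,\qquad|\tau_u-\tau_v|\le\frac{24\beta ke^{3k}}m.\tag{7}$$

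*The first condition.* By (6), $\sum_uz_u\gamma_u^2\le4k^2b$. So at least $m/2$ fractional elements have $z_u\gamma_u^2\le8k^2b/m$. They all satisfy the first condition, and we discard the other elements.

*The second condition.* The rows with $\psi_j<1$ contribute at most $4|p_u-p_v|^2\le16$. Let $H$ be the set of the other rows, so that $|H|\le k$. Project the vectors $p_u$ onto $\mathbb R^H$, and use the norm $\|p\|_*^2=\sum_{j\in H}(1+3\psi_j)p_j^2$.

Take a maximal family of projections with pairwise distances greater than $2$. The unit $\|\cdot\|_*$-balls around them are disjoint and lie in the Euclidean ball of radius $2$. Comparing volumes, the family has size at most
$$2^{|H|}\prod_{j\in H}\sqrt{1+3\psi_j}\le2^ke^{3k/2}\le e^{3k}.$$
Hence some $M\ge me^{-3k}/2\ge2$ of the elements have projections within distance $2$ of one member of the family. Any two of them satisfy the second condition.

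*The third condition.* Among these $M$ elements, two have $|\tau_u-\tau_v|\le6\beta k/(M-1)\le12\beta k/M$. This proves the claim. A pair that satisfies (7) can be found by checking all pairs.

We use the move $e_u/\gamma_u-e_v/\gamma_v$. Let $z'=z+\xi$ be an endpoint, with $\xi=t(e_u/\gamma_u-e_v/\gamma_v)$. Since $z'\ge0$, the first condition gives $|t|\le3k\sqrt{b/m}$. The change in $q_j$ is
$$\delta_j=\beta\,a_j\cdot\xi+40\beta^2\sum_{\ell\in\{u,v\}}a_{j\ell}^2\,\xi_\ell\,(1-2z_\ell-\xi_\ell).$$
Here $|1-2z_\ell-\xi_\ell|=|1-z_\ell-z'_\ell|\le1$. By (5), $|\delta_j|\le4\beta$, so Lemma 12 applies to every row.

The first-order terms of Lemma 12 sum to
$$\sum_j\psi'_j\delta_j=t(\tau_u-\tau_v)-80\beta^2t^2.$$
For the second-order terms, we use
$$\delta_j^2\le2\beta^2(a_j\cdot\xi)^2+6400\beta^4\sum_{\ell\in\{u,v\}}a_{j\ell}^2\xi_\ell^2.$$
Together with (7) and (5), this gives
$$\sum_j\psi'_j(1+3\psi_j)\delta_j^2\le64\beta^2t^2+12800(1+3k)\beta^4t^2\le80\beta^2t^2.$$
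Therefore $\Phi(z')-\Phi(z)\le|t|\,|\tau_u-\tau_v|\le72k^2e^{3k}\beta\sqrt b\,m^{-3/2}$. Finally, $\beta\sqrt b=\sqrt L$. ∎

### 4.3 Proof of the Main Result

**Algorithm 1: Barrier-Pipage$(x)$**

1. Set $z\leftarrow x$.
2. While $z$ has more than $\sqrt b$ fractional coordinates, make the move of Lemma 13.
3. Make the move $e_u$ for each remaining fractional coordinate $u$.

*Proof of Theorem 2.* The number $m$ of fractional coordinates decreases with every move. As long as the current point is safe, the total increase of $\Phi$ in step 2 is at most
$$72k^2e^{3k}\sqrt L\sum_{m>\sqrt b}m^{-3/2}=O\bigl(k^2\,b^{\frac1{10}+\frac1{30}-\frac14}\bigr).$$
This is at most $k/2$ when $\varepsilon_0$ is small. Since $\Phi(x)\le k/2$, induction shows that every point reached in step 2 is safe, whichever endpoints are taken.

Step 3 changes each $a_j\cdot z$ by at most $\sqrt b$. By (6), the strategy has error at most
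$$\varepsilon\bigl(T/\beta+\sqrt b\bigr)=O(\varepsilon\sqrt{bL})\le C\rho.$$

Part 2 now follows from Lemma 6. For part 1, we convert $\mathbf y$ into $x$ by Lemma 5 and then apply Lemma 6.

For the feasible variant, put $\lambda=1-C\rho$, which is positive for small $\varepsilon_0$. The point $\lambda x$ may have many fractional coordinates, so we shrink $\mathbf y$ itself. Merge its sets with $y_S=1$ into a single set, and multiply all coordinates by $\lambda$ only after Lemma 5 has been applied, as follows.

Let $x$ be given by Lemma 5, and let $U=\{u:x_u=1\}$. Let $\mathbf y'$ have value $\lambda$ on $U$ and value $\lambda x_u$ on each singleton with $x_u$ fractional. These sets are disjoint, so $\mathrm{Mar}(\mathbf y')=\lambda x$. The function $f$ remains submodular when $U$ is treated as one element, so (1) gives $F(\mathbf y')\ge\lambda\bar F(x)$.

Apply the elimination step of Lemma 5 to the set $U$ alone. This adds at most $d$ fractional coordinates. Rounding the result by Lemma 6 gives a set with $f(S)\ge\lambda F(\mathbf y)$ and $w_i(S)\le\lambda B_i+C\rho B_i=B_i$.

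It remains to count the queries of this variant. If $\kappa=0$, we simply return $U$. Otherwise, the elimination step uses $O(n2^{d\kappa})$ queries. It reveals $f(Q\cup P)$ for every subset $Q$ of the fractional elements of $x$ and every prefix $P$ of $U$. Let $D\subseteq U$ be the at most $d$ elements that it leaves fractional, and let $U_1\subseteq U$ be the elements that it sets to $1$. A full table of values on the new face would have up to $2^{d\kappa+d}$ entries. To avoid the extra factor $2^d$, we round in two stages, shrinking by $\lambda=1-2C\rho$ instead.

In the first stage we round only the coordinates in $U$, applying Lemma 6 to the modular function $T\mapsto c(T)$ from the elimination step. This needs no further queries. It gives a set $U_1\subseteq T\subseteq U_1\cup D$ with
$$g(T)\ge g(\emptyset)+c(T)\ge g(\emptyset)+\lambda c(U)=F(\mathbf y').$$
In the second stage we fix $T$ and round the remaining at most $d\kappa$ coordinates for $f$, with $2^{d\kappa}$ queries. Each stage starts from a feasible point on its own elements and has error at most $C\rho$. The result is therefore feasible, has value at least $(1-2C\rho)F(\mathbf y)$, and meets the stated query bound. Renaming $C$ completes the proof. ∎

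## 5 A Constant Number of Knapsacks

In this section $d$ is fixed, and hidden constants may depend on it. Both bounds of Theorem 4 come from the spacing of points on the sphere in $\mathbb R^d$.

### 5.1 A Cut Function

**Lemma 14.** *For $d\ge4$, $\delta_d(\varepsilon)=\Omega(\varepsilon^{1/2+1/(d-1)})$.*

*Proof.* Let $n=\lfloor1/\varepsilon\rfloor$ and $\theta=n^{-1/(d-1)}/\sqrt d$. The cube $[0,1/\sqrt d]^{d-1}$ contains $n$ points of a grid with spacing $\theta$. Append a non-negative last coordinate to each of them to obtain unit vectors $a_u\in\mathbb R^d_{\ge0}$. Then $a_u\cdot a_v\le1-\theta^2/2$ for $u\ne v$.

Give $u$ the weight vector $\varepsilon a_u$, set all budgets to $1$, and let $\mathbf y$ be $1/2$ on each singleton. For a sign vector $\xi$, put
$$Q(\xi)=\Bigl|\sum_u\xi_ua_u\Bigr|^2-\Bigl(1-\frac{\theta^2}2\Bigr)\Bigl(\sum_u\xi_u\Bigr)^2.$$
Every coefficient of a product $\xi_u\xi_v$ with $u\ne v$ is non-positive. Hence $f(S)=Q(\xi^S)-Q(-\mathbf 1)$ is the cut function of a graph with non-negative weights.

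The mean of $Q$ is $n\theta^2/2$. So $f(S)\ge F(\mathbf y)$ implies $|\sum_u\xi^S_ua_u|\ge\theta\sqrt{n/2}$. The vector of load errors is $\frac\varepsilon2\sum_u\xi^S_ua_u$, so one of its coordinates has absolute value $\Omega(\varepsilon\theta\sqrt n)$. ∎

### 5.2 Nearly Orthogonal Moves

Write $\theta_m=(\ln m/m)^{1/(d-1)}$.

**Lemma 15.** *Let $d\ge3$ and let $m$ be large in terms of $d$. For any unit vectors $p_1,\dots,p_m,g\in\mathbb R^d$, there are $u\ne v$ and $\lambda\in[1/2,2]$ with*
$$|p_u-\lambda p_v|=O(\theta_m)\qquad\text{and}\qquad|g\cdot(p_u-\lambda p_v)|\le2m^{-2}.$$

*Proof.* Let $\theta=C_d\theta_m\le1$ for a large constant $C_d$. Partition $[-1,1]$ into $[-m^{-2},m^{-2}]$ and $O(\theta^{-1}\ln m)$ further intervals, each with endpoints of the same sign and ratio at most $1+\theta$. All of these intervals have length at most $\theta$.

For $d\ge3$, the value $g\cdot p$ has bounded density when $p$ is uniform on the sphere. So for each interval $I$, the $\theta$-neighborhood of the band $\{p:g\cdot p\in I\}$ has area $O(\theta)$. By a packing argument, the band splits into $O(\theta^{-(d-2)})$ cells of diameter at most $\theta$.

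In total there are $O(\theta^{-(d-1)}\ln m)<m$ cells, so some cell contains two vectors $p_u$ and $p_v$. Take $\lambda=1$ if the cell lies in the central band, and $\lambda=(g\cdot p_u)/(g\cdot p_v)$ otherwise. In both cases $|\lambda-1|\le\theta$, and the two bounds follow. ∎

### 5.3 Proof of the Main Result

*Proof of Theorem 4.* The lower bound is Lemma 14. For the upper bounds, we may assume $d\ge3$ by adding constraints with zero weights. By Lemmas 5 and 6, it suffices to give a strategy from a feasible point $x$.

Let $b=1/\varepsilon$ and $a_u=\bigl(w_i(u)/(\varepsilon\sqrt d\,B_i)\bigr)_{i\in[d]}$, so that $|a_u|\le1$. For the current point $z$, let $Z=\sum_u(z_u-x_u)a_u$. While $|Z|\le b$, non-negativity of the weights gives
$$\sum_uz_u|a_u|\le\Bigl\|\sum_uz_ua_u\Bigr\|_1\le2\sqrt d\,b.$$

Suppose that $m$ coordinates are fractional, where $m$ is large in terms of $d$. At least half of them have $z_u|a_u|=O(\min\{1,b/m\})$. Apply Lemma 15 to their directions $a_u/|a_u|$, with $g$ parallel to $Z$ (and arbitrary if $Z=0$). Make the move $e_u/|a_u|-\lambda e_v/|a_v|$.

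Each endpoint corresponds to a step $t$ with $|t|=O(\min\{1,b/m\})$. So $|Z|^2$ increases by
$$O\bigl(|Z|\,m^{-2}+\theta_m^2\min\{1,b/m\}^2\bigr).$$
Let $R$ be the largest value of $|Z|$ up to and including the first time that it exceeds $b$, or over the whole process if it never does. Summing over the moves gives $R^2=O(R+\Sigma)$, where
$$\Sigma=\sum_{m\ge3}\theta_m^2\min\{1,b/m\}^2=\begin{cases}O(\ln^2b)&\text{if } d=3,\\ O(b\,\theta_b^2)&\text{if } d\ge4.\end{cases}$$
Thus $R=O(1+\sqrt\Sigma)$. This is less than $b$ for small $\varepsilon$, so $|Z|$ never exceeds $b$.

The last $O(1)$ coordinates are rounded one at a time, which changes $Z$ by $O(1)$. The strategy has error $O(\varepsilon(1+\sqrt\Sigma))$, as claimed. ∎

## 6 Conclusion

For $C\ln(1/\varepsilon)\le d\le\exp(\varepsilon^{-1/15})$, we determined up to absolute constants both the overflow of lossless rounding and the loss of feasible rounding. In this range the one-item guarantee of [7] must be replaced by $\Theta(\rho/\varepsilon)$ items. The lower bound is a property of the relaxation. It is not a hardness result for algorithms that compete directly with the integral optimum.

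For $d=o(\log(1/\varepsilon))$, our only lower bound concerns two-sided error, and Theorem 4 leaves a logarithmic factor open. It would also be interesting to reduce the factor $2^{d\kappa}$ in the deterministic query bound to $2^{O(\kappa)}\,\mathrm{poly}(d)$ while keeping the optimal error.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.

[3] N. Bansal, A. Laddha and S. Vempala. A unified approach to discrepancy minimization. *APPROX/RANDOM*, 2022.

[4] N. Buchbinder and M. Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. *STOC*, 2025. arXiv:2409.14325.

[5] G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

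[6] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348.

[7] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996.

[8] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[9] S. Chen, K. Lin, X. Sun and J. Zhang. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785.

[10] T. Christofides and E. Vaggelatou. A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* 88, 2004.

[11] A. Kulik, H. Shachnai and T. Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940.

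[12] F. Qiu and S. Singla. Submodular dominance and applications. arXiv:2207.04957.

[13] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.

[14] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[15] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.
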